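# Synchronization and Asymptotic Completeness for Pulsed Quantum Oscillators with Bounded Anharmonicity at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite network of quantum oscillators, driven by squeezing pulses and damped by one or more Lamb strings at positive temperatures. We assume that the strings damp every harmonic mode, and that the pulses have a minimum spacing and leave the linear system uniformly exponentially stable. The anharmonic potential is the Fourier transform of a finite measure with finite second moment, and may be of any size. We prove that the solutions of the quantum Langevin equation converge as operators, exponentially fast in the thermal state, to one solution which is a causal function of the incoming noise. Out-of-time-order commutators decay exponentially, and the initial data are determined by the outgoing waves alone. Without driving and at a single temperature, the anharmonic system is isomorphic to the free heat bath.

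## 1 Introduction

Bloch and Rojo [2000] treated squeezing by pulses as a control problem. Attaching a harmonic oscillator to the string of Lamb [1900], they computed how the effect of one pulse dies out. They noted that lasting squeezing requires repeated pulses, and they left the nonlinear oscillator for later work.

Their calculation is possible because a damped linear oscillator is eventually an explicit function of the incoming noise. Here we ask whether this remains true for an anharmonic oscillator under continual pulsing.

This is a stronger property than convergence to a steady state. A noisy classical oscillator can have a unique stationary law and also a positive Lyapunov exponent, so that nearby trajectories driven by the same noise separate (see Baxendale and Goukasian [2002], Lin and Young [2008]). In quantum language the stronger property is asymptotic completeness, in the sense of Kümmerer and Maassen [2000].

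The closest earlier result is due to Maassen [1984], who was addressing a conjecture of Benguria and Kac [1981]. He solved the quantum Langevin equation in terms of the noise by summing a Dyson series. His potential is the Fourier transform of a measure, and the measure must be small. Spohn [1997], Fidaleo and Liverani [1999] and Könenberg [2011] treated related oscillator models by this method, again for small anharmonicity. For small systems weakly coupled to a field, see De Roeck, Griesemer and Kupiainen [2015] and the survey of Dereziński, Jakšić and Pillet [2026].

We remove the smallness condition at positive temperature. We also allow stable pulse trains, time-dependent potentials, unequal temperatures, and under-actuated networks such as a chain with a single string at one end. The anharmonic part of the potential must be bounded, so quartic potentials are not covered. Zero temperature is not covered either.

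The proof is control-theoretic. A random force sent along the strings can switch off the anharmonicity for a while, and the oscillators then forget their past as linear ones do. Such a force, applied at a random time, is almost undetectable in thermal noise. Therefore the unforced system forgets too.

Three ideas are borrowed. The link between synchronizing inputs and asymptotic completeness was found for discrete-time quantum Markov chains by Gohm, Kümmerer and Lang [2006] and Gohm, Haag and Kümmerer [2017]. Averaging a Hamiltonian by random controls follows Viola and Knill [2005]. Obtaining a rate from a weighted Lipschitz seminorm is in the spirit of Hairer and Mattingly [2008].

## 2 The Control Setting

Take $d$ oscillators of unit mass and set $\hbar=1$. Eliminating the strings gives the quantum Langevin equation (Ford, Kac and Mazur [1965], Ford, Lewis and O'Connell [1988])

$$\ddot q+\gamma\dot q+K(t)q+\nabla W(t,q)=F(t),\qquad K(t)=K+\sum_j\Lambda_j\,\delta(t-t_j).\tag{2.1}$$

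The matrix $\gamma$ is diagonal, with $\gamma_i>0$ if oscillator $i$ carries a string and $\gamma_i=0$ otherwise. The force $F$ is exerted by the incoming waves. The pulses of Bloch and Rojo are $\Lambda_j=-2\lambda_jI$.

We make three assumptions.

**(A1)** $K$ is real, symmetric and positive definite, and no eigenvector of $K$ lies in $\ker\gamma$. Each string has an inverse temperature $\beta_i\in(0,\infty)$.

**(A2)** The $\Lambda_j$ are real and symmetric, and the $t_j$ are at least $\Delta>0$ apart. The fundamental matrix of $\ddot x+\gamma\dot x+K(t)x=0$ from time $r$ to time $t\ge r$ has norm at most $Ae^{-\alpha(t-r)}$, with $\alpha>0$.

**(A3)** $W(t,q)=\int e^{ik\cdot q}\mu_t(dk)$ is real, where $\mu_t$ is a measurable family of complex measures with $\int(1+|k|)^2\,|\mu_t|(dk)\le M<\infty$.

A pinned nearest-neighbour chain with a string at one end satisfies (A1). Given (A1), condition (A2) holds for pulses of any fixed strength that are far enough apart, and for weak enough pulses at any fixed spacing. Condition (A3) allows cosine potentials and all Schwartz functions, at any amplitude.

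We call the pulses and $W$ the *control*. Constants $C,c>0$ depend only on $K,\gamma,\beta_i,\Delta,A,\alpha,M$, and not otherwise on the control.

**The noise.** We use the representation of Araki and Woods [1963]. Let $\mathfrak h$ be a sum of copies of $L^2(\mathbb R)$, one for each string. Let $\mathcal H$ be the symmetric Fock space over $\mathfrak h$, with vacuum $\Omega$ and Weyl operators $\mathcal W(h)=\exp i(a(h)+a^*(h))$. For $f\in H^1(\mathbb R;\mathbb R^d)$ put $\hat f(\omega)=\int e^{i\omega t}f(t)\,dt$ and

$$F(f)=a(h_f)+a^*(h_f),\qquad (h_f)_i=m_i\hat f_i,\qquad m_i(\omega)=\Big(\frac{\gamma_i}{\pi}\,\frac{\omega}{1-e^{-\beta_i\omega}}\Big)^{1/2}.$$

Then $\Omega$ represents the thermal state of the incoming waves, and

$$[F(f),F(g)]=2i\int f\cdot\gamma g'\,dt.\tag{2.2}$$

Let $\mathcal M$ be the von Neumann algebra generated by the $e^{iF(f)}$, and let $\mathcal M_t$ be generated by those with $\operatorname{supp}f\subset(-\infty,t]$. Time translation of the noise is denoted by $\theta_t$.

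Put $\check h(z)=(2\pi)^{-1/2}\int e^{-i\omega z}h(\omega)\,d\omega$ and $\nu=\pi/\max_i\beta_i$. Let $N_s$ be the second quantization of multiplication of $\check h$ by $e^{2\nu(z-s)}$, and set

$$\|\psi\|_s=\|\psi\|+\|N_s^{1/2}\psi\|.$$

This norm measures how far the waves arriving after time $s$ are from thermal. It is finite on a dense set, it is nonincreasing in $s$, and $\|\Omega\|_s=1$.

**The dynamics.** Let $G(t,r)$ be the retarded Green matrix of the linear system in (A2), and put $g_{t,k}(r)=G(t,r)^Tk$. The harmonic solution is defined by $k\cdot q^0(t)=F(g_{t,k})$. Its components at one time commute, by (3.2) below.

Put $W_t=W(t,q^0(t))$ and define the unitary $U(t,s)$ by the Dyson series for $i\partial_tU=W_tU$, $U(s,s)=1$. For $t\ge s$ put

$$\tau_{t,s}(X)=U(t,s)^*XU(t,s),\qquad q_s(t)=\tau_{t,s}(q^0(t)).$$

This is the Heisenberg solution started at time $s$, and any unit vector of $\mathcal H$ may serve as the state. We check in Section 4 that it satisfies the integral form of (2.1),

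$$q_s(t)=q^0(t)-\int_s^tG(t,v)\nabla W(v,q_s(v))\,dv.\tag{2.3}$$

In particular $\|q_s(t)-q^0(t)\|\le C$. The outgoing waves are $F-2\gamma\dot q_s$. More precisely, for $f\in H^1$ supported in $[s,\infty)$ with $f'\in L^1$,

$$F^{\rm out}(f)=F(f)+2\int f'(v)\cdot\gamma q_s(v)\,dv.$$

This is a field operator plus a bounded self-adjoint operator, and it involves only the sites that carry strings.

**Theorem 1.** *Assume* (A1)–(A3).

*(a) As $s\to-\infty$, the operators $q_s(t)-q^0(t)$ converge strongly. The resulting $q(t)$ satisfies (2.3) with $s=-\infty$, and*

$$\|(q_s(t)-q(t))\psi\|\le Ce^{-c(t-s)}\|\psi\|_s\qquad(t\ge s).$$

*For fixed $s$ and every $\psi\in\mathcal H$, the left side tends to zero as $t\to\infty$.*

*(b) The operators $q(r)$, $r\le t$, generate exactly the algebra $\mathcal M_t$ of the past noise.*

*(c) For all $k,l\in\mathbb R^d$,*

$$\big\|[e^{ik\cdot q(t)},e^{il\cdot q(r)}]\,\Omega\big\|\le C|k||l|\,e^{-c|t-r|}.$$

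*(d) For fixed $s$, every $q_s(r)$ with $r\ge s$ is affiliated with the von Neumann algebra generated by the outgoing fields $F^{\rm out}(f)$.*

Suppose now that there are no pulses, that $W$ does not depend on time, and that all $\beta_i=\beta$. Then $\omega_0=\langle\Omega,\cdot\,\Omega\rangle$ is a $\beta$-KMS state for $\theta$. The interacting dynamics is the group $\theta^W_t(X)=U(t,0)^*\theta_t(X)U(t,0)$. By Araki's theorem on bounded perturbations, it has a $\beta$-KMS state $\omega_W$ given by a cyclic and separating vector $\Omega_W\in\mathcal H$ (Bratteli and Robinson [1997], Section 5.4.1).

**Theorem 2.** *Assume* (A1) *and* (A3)*, with no pulses, time-independent $W$ and a single temperature. For every $X\in\mathcal M$ the strong limit $\Xi(X)=\lim_{t\to\infty}\theta^W_{-t}\theta_t(X)$ exists. The Møller map $\Xi$ is an automorphism of $\mathcal M$, and*

$$\Xi\circ\theta_t=\theta_t^W\circ\Xi,\qquad\omega_W\circ\Xi=\omega_0.$$

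The substance of Theorem 2 is that $\Xi$ is onto.

## 3 Pulsed Harmonic Oscillators

This section collects the linear facts. Write $D=\partial_t^2+\gamma\partial_t+K(t)$ and $D^*=\partial_t^2-\gamma\partial_t+K(t)$.

The matrix $G(t,r)$ is continuous and vanishes for $t\le r$. By (A2), it and its first derivatives are bounded by $Ce^{-\alpha(t-r)}$. It satisfies $D(G(\cdot,r)k)=k\delta_r$ and $D^*g_{t,k}=k\delta_t$. Hence

$$\int G(t,r)^T\,(D^*f)(dt)=f(r)\tag{3.1}$$

for exponentially decaying $f\in H^1$ such that $f''$ is a finite measure. Applying this to smooth $f$ of compact support shows that the $q^0(r)$, $r\le t$, generate $\mathcal M_t$.

Put $\Sigma(t,r)=G(t,r)-G(r,t)^T$. Pair $D^*g_{t,k}$ with $g_{r,l}$, pair $D^*g_{r,l}$ with $g_{t,k}$, and subtract. This gives $2\int g_{t,k}\cdot\gamma g_{r,l}'=-k\cdot\Sigma(t,r)l$. By (2.2),

$$e^{-il\cdot q^0(r)}\,q^0(t)\,e^{il\cdot q^0(r)}=q^0(t)+\Sigma(t,r)l,\qquad\Sigma(t,t)=0.\tag{3.2}$$

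Similarly, a Weyl operator of the noise adds a classical force:

$$e^{-iF(\phi)}q^0(t)e^{iF(\phi)}=q^0(t)+x(t),\qquad x(t)=-2\int G(t,r)\gamma\phi'(r)\,dr.\tag{3.3}$$

The next lemma says that such forces can move the network in every direction and return it to rest.

**Lemma 3.1.** *For each $\delta>0$ there are finitely many smooth functions $\phi_p$ and $b_p$, supported in $[0,\delta]$, with the following properties. If no pulse falls in $(0,\delta)$, then (3.3) with $\phi=\phi_p$ gives $x=b_p$. Moreover*

$$\kappa(t):=\min_{|k|=1}\max_p|k\cdot b_p(t)|>0\qquad(0<t<\delta).$$

*Proof.* Let $P(w)=w^2+w\gamma+K$. Choose a smooth function $\chi$ which is positive on $(0,\delta)$ and zero elsewhere. Let $u_p$ run through the functions $\chi(t)t^je_i$ with $0\le j<2d$ and $1\le i\le d$. Put

$$b_p=\operatorname{adj}P(\partial_t)\,\gamma u_p',\qquad\phi_p=-\tfrac12\det P(\partial_t)\,u_p.$$

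Then $P(\partial_t)b_p=-2\gamma\phi_p'$, which proves the first claim.

Suppose that $k\cdot b_p(t)=0$ for all $p$ at some $t\in(0,\delta)$. The $u_p$ span all jets of order $2d-1$ at $t$, so $k^T\operatorname{adj}P(w)\gamma$ vanishes identically. For large real $w$, the vector $P(w)^{-1}k$ therefore lies in $\ker\gamma$, and so it equals $(w^2+K)^{-1}k$. It follows that every spectral component of $k$ for $K$ lies in $\ker\gamma$. By (A1), $k=0$. ∎

**Weights.** Each $m_i$ is analytic on the strip $|\operatorname{Im}\omega|\le\nu$, where it is $O(1+|\omega|^{1/2})$. A contour shift gives

$$\|e^{\pm\nu z}\check h_f\|\le C\|e^{\pm\nu t}f\|_{H^1}.\tag{3.4}$$

In particular $\|e^{\nu(z-s)}\check h_f\|\le C|k|e^{-\nu(s-v)}$ for $f=g_{v,k}$.

Let $\mathsf a_s$ be the closed operator $\xi\mapsto(e^{\nu(z-s)}a(z)\xi)_z$ from $\mathcal H$ to $\mathfrak h\otimes\mathcal H$. Then $\|\mathsf a_s\xi\|=\|N_s^{1/2}\xi\|$, and

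$$\mathsf a_s\mathcal W(h)\xi=(1\otimes\mathcal W(h))\,\mathsf a_s\xi+i\,e^{\nu(z-s)}\check h\otimes\mathcal W(h)\xi.\tag{3.5}$$

We also need the estimate

$$\big|\langle\xi,\mathcal W(h)\xi\rangle-\langle\Omega,\mathcal W(h)\Omega\rangle\|\xi\|^2\big|\le2\|e^{-\nu z}\check h\|\,\|\xi\|\,\|N_0^{1/2}\xi\|.\tag{3.6}$$

To prove it, let $j(u)=\langle\xi,\mathcal W(uh)\xi\rangle$. The commutation relations give $|j'(u)+u\|h\|^2j(u)|\le2\|\xi\|\|a(h)\xi\|$. Integrate over $[0,1]$ and use $\|a(h)\xi\|\le\|e^{-\nu z}\check h\|\|N_0^{1/2}\xi\|$.

**The commutant.** Put $(h_f')_i(\omega)=m_i(-\omega)\hat f_i(\omega)$. These vectors also satisfy (3.4). Let $\mathcal B$ be the linear span of the $\mathcal W(h_f')$ with $f$ real, smooth and compactly supported.

Since $m_i(\omega)m_i(-\omega)$ is even, $\mathcal B$ commutes with $\mathcal M$. Since $m_i>0$ on the whole line, the complex span of the $h'_f$ is dense in $\mathfrak h$, so $\mathcal B\Omega$ is dense in $\mathcal H$. This fails at zero temperature.

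It follows that a bounded family in $\mathcal M$ which converges on $\Omega$ converges strongly. Translations tend weakly to zero on $\Omega^\perp$, so taking $\psi\in\mathcal B\Omega$ first we also obtain

$$\langle\psi,\theta_t(X)\psi\rangle\to\|\psi\|^2\langle\Omega,X\Omega\rangle\qquad(t\to\infty,\ X\in\mathcal M,\ \psi\in\mathcal H).\tag{3.7}$$

## 4 Pulsed Anharmonic Oscillators

Condition (A3) is preserved, with the same $M$, if $W(t,q)$ is replaced by $W(t,q+x(t))$ or by an average of such shifts. All estimates below apply equally to these potentials. We write $U^x$ and $\tau^x$ for the shifted dynamics.

By (3.2) and (3.5), the commutators of $W_v$ with $q^0(r)$ and with $\mathsf a_s$ are bounded. The Dyson series therefore preserves the domains of these operators, and Duhamel's formula applies. For $q^0(r)$ it gives

$$\tau_{t,s}(q^0(r))=q^0(r)-\int_s^t\Sigma(r,v)\nabla W(v,q_s(v))\,dv,\tag{4.1}$$

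which is (2.3) when $r=t$. For $\mathsf a_s$ it gives

$$\|N_s^{1/2}U(v,u)^{\pm1}\xi\|\le\|N_s^{1/2}\xi\|+Ce^{-\nu(s-v)}\|\xi\|\qquad(u\le v).\tag{4.2}$$

Thus, for $u\le v\le s$, the operators $U(v,u)^{\pm1}$ increase $\|\cdot\|_s$ by at most a factor $C$. By (3.5), $e^{ik\cdot q^0(v)}$ increases it by at most a factor $C(1+|k|)$.

For a bounded operator $Y$ define

$$\|Y\|_s=\sup_{\|\xi\|_s\le1}\|Y\xi\|,\qquad |Y|_s=\sup_{r\le s,\ k\ne0}\frac{e^{\alpha(s-r)}}{|k|}\,\big\|[Y,e^{ik\cdot q^0(r)}]\big\|_s.$$

The first quantity is nondecreasing in $s$, is at most $\|Y\|$, and is unchanged when $Y$ is multiplied on the left by a unitary. The second measures the sensitivity of $Y$ to kicks before time $s$. By (3.2), $|e^{ik\cdot q^0(s)}|_s\le C|k|$.

Let $\mathcal N_s$ be the von Neumann algebra generated by the $q^0(r)$ with $r\ge s$. Then $\tau_{t,s}(\mathcal N_t)\subset\mathcal N_s$. Both theorems will follow from one estimate.

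**Proposition 4.1.** *Under* (A1)–(A3)*, for $t\ge s$ and $Y\in\mathcal N_t$,*

$$|\tau_{t,s}(Y)|_s\le Ce^{-c(t-s)}|Y|_t.$$

We begin with bounds that do not decay. For $u\le v\le s$,

$$[Y,U(v,u)]=-i\int_u^vU(v,r)\,[Y,W_r]\,U(r,u)\,dr.$$

Consequently

$$\|\tau_{v,u}(Y)-Y\|_s=\|[Y,U(v,u)]\|_s\le C|Y|_s\int_u^ve^{-\alpha(s-r)}\!\int|k|\,|\mu_r|(dk)\,dr\le Ce^{-\alpha(s-v)}|Y|_s.\tag{4.3}$$

The last bound also holds for $[Y,U^*]=-U^*[Y,U]U^*$.

Now write $\tau_{s,v}(Y)=Y+R$, so that $\|R\|_s\le C|Y|_s$. Estimating separately the two terms of the commutator with $R$, we get

$$\big\|[\tau_{s,v}(Y),e^{ik\cdot q^0(v)}]\big\|_s\le C(1+|k|)\,|Y|_s\qquad(v\le s).\tag{4.4}$$

This step has no classical counterpart, since the size of a function does not bound its Poisson brackets. It is what prevents sensitivity from growing with $s-v$.

Let $\varepsilon(T)$ be the least number such that

$$\big\|[\tau_{s,v}(Y),e^{ik\cdot q^0(v)}]\big\|_v\le\varepsilon(T)(1+|k|)\,|Y|_s\tag{4.5}$$

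for all controls satisfying (A2) and (A3), all $k$, all $s-v\ge T$ and all $Y\in\mathcal N_s$ with $|Y|_s<\infty$. The function $\varepsilon$ is nonincreasing, and it is bounded by (4.4).

**Lemma 4.2.** *For $Y\in\mathcal N_s$ and $T\ge0$,*

$$|\tau_{s,s-T}(Y)|_{s-T}\le C\Big(e^{-\alpha T}+\int_0^Te^{-\alpha w}\varepsilon(T-w)\,dw\Big)|Y|_s.$$

*In particular the left side is at most $C|Y|_s$.*

*Proof.* Let $u=s-T$ and $r\le u$. Put $Z=e^{il\cdot q^0(r)}$ and $y(v)=G(v,r)l$. By (3.2), $Z^*U(s,u)Z=U^y(s,u)$. Hence

$$Z^*\tau_{s,u}(Y)Z-\tau_{s,u}(Y)=\tau^y_{s,u}(Z^*YZ-Y)+\big(\tau^y_{s,u}(Y)-\tau_{s,u}(Y)\big).$$

The first term has $\|\cdot\|_s$-norm at most $C|l|e^{-\alpha(s-r)}|Y|_s$. Differentiating $\tau^y_{v,u}\tau_{s,v}(Y)$ in $v$ shows that the second term equals

$$i\int_u^s\!\!\int\big(e^{ik\cdot y(v)}-1\big)\;\tau^y_{v,u}\big([e^{ik\cdot q^0(v)},\tau_{s,v}(Y)]\big)\,\mu_v(dk)\,dv.$$

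By (4.2), (4.5) and (A3), the inner integral has $\|\cdot\|_v$-norm at most $C|l|e^{-\alpha(v-r)}\varepsilon(s-v)|Y|_s$. Since $\|\cdot\|_u\le\|\cdot\|_v$ for operators, the lemma follows. ∎

Suppose that $\varepsilon(T)\to0$. Then the factor in Lemma 4.2 is at most $\frac12$ for some $T$. Iterating, with $\tau_{t,s}=\tau_{r,s}\circ\tau_{t,r}$, proves Proposition 4.1. It remains to show that $\varepsilon(T)\to0$.

## 5 Anharmonicity and Thermal Noise

Our hypotheses are invariant under time translation, so in (4.5) we may take $v=0$ and $s=T$. Let $Y\in\mathcal N_T$ with $|Y|_T\le1$, let $\|\xi\|_0\le1$, and put

$$Z=e^{ik\cdot q^0(0)},\qquad Q=\frac{[\tau_{T,0}(Y),Z]}{1+|k|}.$$

Then $Q\in\mathcal M$, and $\|Q\|_T\le C$ by (4.4). We must show that $\|Q\xi\|\to0$ as $T\to\infty$, uniformly in $Y$, $k$, $\xi$ and the control.

Fix $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$.

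**A random force.** Choose $\ell$, then $\delta$ with $\ell/\delta$ an integer, and then $\rho$, so that

$$e^{-\alpha\ell}\le\eta,\qquad\ell\delta\le\eta^2,\qquad\Big(\frac\ell\Delta+1\Big)\delta\le\eta,\qquad\frac\ell\delta\int_0^\delta\min\Big(1,\frac1{\rho\kappa(t)}\Big)dt\le\eta.\tag{5.1}$$

Here $\kappa$ is the function in Lemma 3.1.

Divide a window $[a,b]$, with $a\ge0$ and $b=a+\ell$, into cells of length $\delta$. On each cell with no pulse in its interior, let $\phi$ be the translate of $\sum_p\zeta_p\phi_p$. The coefficients $\zeta_p$ are uniform on $[-\rho,\rho]$ and are independent for different $p$ and different cells. Elsewhere put $\phi=0$.

Then $\phi(\cdot+a)$ belongs to a bounded subset $\mathcal F$ of a finite-dimensional space of smooth, compactly supported functions. The set $\mathcal F$ does not depend on $a$ or on the control.

Put $V=e^{iF(\phi)}$. By (3.3) and Lemma 3.1, $V^*q^0(t)V=q^0(t)+x(t)$. The path $x$ is the translate of $\sum_p\zeta_pb_p$ on each cell that we use, and vanishes elsewhere.

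Write $U^x=U^x(b,a)$. Let $\bar U$ be the propagator over $[a,b]$ for the averaged potential, whose measure is

$$\bar\mu_v(dl)=\mathbb E[e^{il\cdot x(v)}]\,\mu_v(dl).$$

On a cell that we use, the expectation is a product of factors $\sin(\rho\,l\cdot b_p)/(\rho\,l\cdot b_p)$, so its modulus is at most $1/(\rho\kappa|l|)$. At most $\ell/\Delta+1$ cells are unused. Thus (5.1) gives

$$\int_a^b\!\!\int|l|\,|\bar\mu_v|(dl)\,dv\le2M\eta.\tag{5.2}$$

On a single cell, the expected random propagator and the averaged propagator agree to first order in the Dyson series. They therefore differ by at most $M^2\delta^2$ in norm. By independence of the cells, $\|\mathbb EU^x-\bar U\|\le M^2\ell\delta$. Both $U^x$ and $\bar U$ are unitary, so expanding the square gives, for every nonrandom $\psi$,

$$\mathbb E\|(U^x-\bar U)\psi\|^2\le2M^2\eta^2\|\psi\|^2,\qquad\mathbb E\|(U^x-\bar U)^*\psi\|^2\le2M^2\eta^2\|\psi\|^2.\tag{5.3}$$

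We now show that this force erases the effect of the kick $Z$.

**Lemma 5.1.** *If $T\ge b$, then*

$$\big(\mathbb E\|QV\xi\|^2\big)^{1/2}\le C\big(\eta+e^{-\alpha(T-b)}+e^{-\nu(T-b)}\big).$$

*Proof.* Put $U_-=U(a,0)$, $Z_-=U_-ZU_-^*$, $Y_b=\tau_{T,b}(Y)$ and $R=Y_b-Y$. Lemma 4.2 and (4.3) give $|Y_b|_b\le C$ and $\|R\|_T\le C$.

Since $x$ vanishes outside $(a,b)$, the operator $V$ commutes with $Z$, $U_-$ and $Y_b$. Therefore

$$(1+|k|)\,\|QV\xi\|=\big\|[U^{x*}Y_bU^x,Z_-]\,U_-\xi\big\|.$$

With $E(X)=U^{x*}XU^x-\bar U^*X\bar U$, we have

$$U^{x*}Y_bU^x=Y_b+(\bar U^*Y_b\bar U-Y_b)+E(Y)+E(R).$$

The vectors $\xi_1=U_-\xi$ and $\xi_2=(1+|k|)^{-1}U_-Z\xi$ are nonrandom and satisfy $\|\xi_i\|_b\le C$. For the last three terms it is enough to estimate their action on $\xi_1$ and $\xi_2$.

*First term.* Apply the Leibniz rule to the three factors of $Z_-$. All of them involve only times up to $a=b-\ell$. By (4.3) and the definition of $|Y_b|_b$,

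$$\|[Y_b,Z_-]\|_b\le C(1+|k|)e^{-\alpha\ell}\le C(1+|k|)\eta.$$

*Second term.* By (4.3) for the averaged potential and by (5.2), its $\|\cdot\|_b$-norm is at most $C\eta$.

*Third term.* By (4.3), $\|E(Y)\|_T\le Ce^{-\alpha(T-b)}$.

*Fourth term.* Write

$$E(R)\xi_i=U^{x*}R\,(U^x-\bar U)\xi_i+(U^x-\bar U)^*R\,\bar U\xi_i.$$

Since $N_T^{1/2}=e^{-\nu(T-b)}N_b^{1/2}$, estimate (4.2) bounds the first summand by

$$C\|(U^x-\bar U)\xi_i\|+Ce^{-\nu(T-b)}.$$

In the second summand, $R\bar U\xi_i$ is nonrandom and has norm at most $C$. Applying (5.3) to both summands completes the proof. ∎

Next we show that the force is hidden by the noise if its window is chosen at random from a long list.

**Lemma 5.2.** *There are times $0\le a_1<\dots<a_n$ and $T_1$, depending only on $\mathcal F$, $\eta$ and the strings, with the following property. Let $f_1,\dots,f_n\in\mathcal F$ and $V_j=e^{iF(f_j(\cdot-a_j))}$. Then for all $T\ge T_1$, $Q\in\mathcal M$ and $\|\xi\|_0\le1$,*

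$$\Big|\,\|Q\xi\|^2-\frac1n\sum_{j=1}^n\|QV_j\xi\|^2\Big|\le27\eta\,\|Q\|_T^2.$$

*Proof.* The vectors $e^{iF(f)}\Omega$, $f\in\mathcal F$, form a precompact set, and $\mathcal B\Omega$ is dense. So there is a finite set $\mathcal B_0\subset\mathcal B$ such that each of these vectors is within $\eta$ of $B\Omega$ for some $B\in\mathcal B_0$. Choose such a $B$ for $f_j$, and let $B_j$ be its translate by $a_j$. Put

$$c_j=\|B_j\Omega\|^2,\qquad S=\frac1n\sum_j(B_j^*B_j-c_j).$$

Then $\|(V_j-B_j)\Omega\|\le\eta$ and $|c_j-1|\le3\eta$.

The vectors $(B_j^*B_j-c_j)\Omega$ are translates of finitely many vectors in $\Omega^\perp$, where translations tend weakly to zero. We can therefore fix $n$, and then the differences $a_{j+1}-a_j$, so that $\|S\Omega\|\le\eta$ for every choice of the $f_j$.

Let $H$ be $S$ or one of the $V_j-B_j$. Both $H$ and $H^*H$ are linear combinations of a bounded number of Weyl operators, with bounded coefficients. By (3.4), their arguments satisfy $\|e^{\pm\nu z}\check h\|\le C'e^{\pm\nu a_1}$. All these bounds are independent of $a_1$ and of the $f_j$.

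By (3.6), we have $\|H\xi\|\le2\eta$ once $a_1$ is large. Fix such an $a_1$. By (3.5), for all large $T$,

$$\|H\xi\|_T\le3\eta,\qquad\|V_j\xi\|_T\le2.$$

It follows that $\|QV_j\xi\|^2$ and $\|QB_j\xi\|^2$ differ by at most $21\eta\|Q\|_T^2$.

Finally, $B_j$ commutes with $Q^*Q$, so

$$\frac1n\sum_j\|QB_j\xi\|^2=\Big(\frac1n\sum_jc_j\Big)\|Q\xi\|^2+\langle Q\xi,QS\xi\rangle.$$

The right side differs from $\|Q\xi\|^2$ by at most $6\eta\|Q\|_T^2$. ∎

Apply Lemma 5.2 with the random force of the window $[a_j,a_j+\ell]$ in the $j$-th place. Take expectations and use Lemma 5.1. For all sufficiently large $T$ we obtain $\|Q\xi\|^2\le C\eta$, uniformly in $Y$, $k$, $\xi$ and the control. Since $\eta$ is arbitrary, $\varepsilon(T)\to0$. This completes the proof of Proposition 4.1.

## 6 Squeezing and Dissipation

We now deduce the theorems and apply them to a periodic pulse train. We may assume that $c<\alpha$.

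*Proof of Theorem 1.* (a) Let $X=e^{ik\cdot q^0(t)}$ and $s'\le s\le t$. By (4.3) and Proposition 4.1,

$$\big\|e^{ik\cdot q_{s'}(t)}-e^{ik\cdot q_s(t)}\big\|_s=\big\|\tau_{s,s'}(\tau_{t,s}X)-\tau_{t,s}X\big\|_s\le C|k|e^{-c(t-s)}.\tag{6.1}$$

Thus $e^{ik\cdot q_s(t)}$ converges on $\Omega$ as $s\to-\infty$, and hence strongly. By (A3), (2.3) and dominated convergence, $q_s(t)-q^0(t)$ converges strongly as well. Call its limit $q(t)-q^0(t)$.

Strong convergence of these bounded perturbations implies $e^{ik\cdot q_s(t)}\to e^{ik\cdot q(t)}$. So the components of $q(t)$ commute, and (2.3) passes to the limit.

Let $s'\to-\infty$ in (6.1) and subtract the two integral equations. This gives

$$\|q_s(t)-q(t)\|_s\le Ce^{-\alpha(t-s)}+C\int_s^te^{-\alpha(t-v)}e^{-c(v-s)}\,dv\le Ce^{-c(t-s)}.$$

The operators $q_s(t)-q(t)$ are uniformly bounded, so the last assertion follows by density.

(b) The operator $q(r)$ is affiliated with $\mathcal M_r$, because every $q_s(r)$ is. Conversely, (2.3) expresses $q^0(r)$ as $q(r)$ plus a bounded element of the algebra generated by the $q(v)$, $v\le r$. The $q^0(r)$ with $r\le t$ generate $\mathcal M_t$.

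(c) For $s\le r\le t$, and with $X$ as in (a),

$$\big\|[e^{ik\cdot q_s(t)},e^{il\cdot q_s(r)}]\Omega\big\|=\big\|[\tau_{t,r}(X),e^{il\cdot q^0(r)}]\,U(r,s)\Omega\big\|\le C|l|\,|\tau_{t,r}(X)|_r.$$

Apply Proposition 4.1 and let $s\to-\infty$.

(d) Let $\mathcal O$ be the algebra generated by the outgoing fields. By (4.1), for $r\ge s$ the operator $\tau_{t',s}(q^0(r))-q^0(r)$ converges in norm as $t'\to\infty$. Write the limit as $\tilde q(r)-q^0(r)$.

For $f=G(\cdot,r)k$ we have $D^*f+2\gamma f'=k\delta_r$. Hence (3.1) gives

$$f(v)+2\int G(w,v)^T\gamma f'(w)\,dw=G(r,v)^Tk.$$

Inserting (2.3) in the definition of $F^{\rm out}$ and using this identity, we find

$$F^{\rm out}(f)=k\cdot q^0(r)-\int_s^\infty k\cdot\Sigma(r,v)\nabla W(v,q_s(v))\,dv=k\cdot\tilde q(r).$$

So $e^{ik\cdot\tilde q(r)}\in\mathcal O$ for all $r\ge s$.

Now let $X=e^{ik\cdot q^0(r)}$, and for $t\ge r$ let $X_t=U(t,r)XU(t,r)^*$. This is a Dyson series in the $q^0(v)$, $r\le v\le t$. As $t'\to\infty$, the operator $\tau_{t',s}(X_t)$ converges strongly to the same series in the $\tilde q(v)$. Call this limit $\tilde X_t$. It belongs to $\mathcal O$ and has norm at most one.

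For $t'\ge t$ we also have

$$\tau_{t',s}(X_t)=\tau_{r,s}(J^*XJ),\qquad J=\tau_{t,r}(U(t',t)).$$

The operator $U(t',t)$ belongs to $\mathcal N_t$. It satisfies $|U(t',t)|_t\le C$, by (3.2) and the bound $\|U^y(t',t)-U(t',t)\|\le M\int_t^{t'}|y(v)|\,dv$. Proposition 4.1 now gives

$$\|[J,X]\,U(r,s)\Omega\|\le C|k|e^{-c(t-r)},$$

uniformly in $t'$. Therefore $\|(\tilde X_t-e^{ik\cdot q_s(r)})\Omega\|\le C|k|e^{-c(t-r)}$. Letting $t\to\infty$ shows that $e^{ik\cdot q_s(r)}\in\mathcal O$. ∎

*Proof of Theorem 2.* Without pulses, (A1) implies (A2). Put $\Xi_t=\theta^W_{-t}\theta_t$, which is the inverse of $\tau_{0,-t}$. The state $\omega_W$ is invariant under $\theta^W$, so for $X\in\mathcal M$ and $B\in\mathcal B$,

$$\|\Xi_t(X)\Omega_W\|=\|\theta_t(X)\Omega_W\|\le\|X\|\,\|\Omega_W-B\Omega\|+\|B\|\,\|X\Omega\|.\tag{6.2}$$

If $f$ has compact support, then $e^{iF(f)}$ commutes with $W_v$ for all sufficiently negative $v$. Hence $\Xi_t(e^{iF(f)})$ is eventually constant. By Kaplansky's density theorem and (6.2), $\Xi_t(X)\Omega_W$ converges for every $X\in\mathcal M$. Since $\Omega_W$ is separating, $\Xi_t(X)$ converges strongly.

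The limit $\Xi$ is a $*$-homomorphism with $\Xi\theta_t=\theta_t^W\Xi$, and (3.7) gives $\omega_W\circ\Xi=\omega_0$. Both states are faithful and normal. So $\Xi$ is normal and injective, and its range is a von Neumann algebra invariant under $\theta^W$.

To see that $\Xi$ is onto, note that $e^{ik\cdot q^0(0)}=\Xi_t(e^{ik\cdot q_{-t}(0)})$. By (6.1) and (6.2), it follows that

$$e^{ik\cdot q^0(0)}=\Xi\big(e^{ik\cdot q(0)}\big).$$

The range therefore contains $\theta_t^W(e^{ik\cdot q^0(0)})$ and $\theta_t^W(W_0)$ for all real $t$. It then contains $U(t,0)$, which solves $i\partial_tU=U\,\theta^W_t(W_0)$. So it contains every $e^{ik\cdot q^0(t)}$, and these generate $\mathcal M$. ∎

Finally, suppose that the control satisfies (A2) and (A3) and has period $p$. Then $q(t+p)=\theta_p(q(t))$. By (6.1) and (3.7), for every unit vector $\psi\in\mathcal H$,

$$\lim_{n\to\infty}\big\langle\psi,e^{ik\cdot q_s(t+np)}\psi\big\rangle=\big\langle\Omega,e^{ik\cdot q(t)}\Omega\big\rangle.$$

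The left side is the stroboscopic limit of the Debye–Waller factor, the quantity that Bloch and Rojo proposed for detecting squeezing. It has the period of the pulses and does not depend on the initial state. In the state $\Omega$, Theorem 1(a) also shows that the variances approach their periodic limits exponentially fast.

To summarize, under (A1)–(A3) a pulsed anharmonic network is eventually a function of its incoming noise, and everything it held at the start passes into the outgoing waves. The rate is uniform over controls, but we have not estimated it, and it may be very small when $M$ is large or the temperature is low. The argument does not settle the cases of zero temperature or unbounded anharmonicity.
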